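# Monotone Interaction Balance with an Approximate Model: an Exact Condition and the Worst-Case Number of Experiments

Claude

*Autonomous unpublished manuscript*

Price coordination with feedback is studied for a real system known only to belong to a family of continuous, possibly nondifferentiable models. Suppose that the family contains a homeomorphism onto the whole space and that constant offsets are unknown. In finite dimensions, the imbalance can be reduced by a fixed factor in every experiment if and only if the convex hull of the family has a finite condition number $\kappa$. The same is true in Hilbert spaces for families with compact increments and for blockwise Lipschitz errors. The model error need not be small. A Newton step for a least favourable model reaches relative imbalance $\varepsilon$ in $\lceil 2\kappa^2\ln(1/\varepsilon)\rceil$ experiments. For large $\kappa$ and small $\varepsilon$ this order cannot be improved in the worst case over families: by deterministic algorithms even for linear systems of polynomial dimension, or by randomized algorithms for nonlinear systems of high dimension.

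## 1. Introduction

In the Interaction Balance Method with Feedback (IBMF), local units compute their controls from approximate models. A coordinator changes prices until the planned interactions agree with those measured in the real system [8], [9]. Each trial of new prices is an experiment on the plant. Ruszczyński [12] proved that a constant-gain iteration solves this nondifferentiable problem if the model error is small enough in a Kantorovich-type sense. Two questions remain: how wrong may the model be, and how many experiments does coordination require?

We answer both in terms of one number, the condition number $\kappa$ of the convex hull of the admissible imbalance maps (sec. 3). An algorithm is described in sec. 4. Under the assumptions of sec. 5, it is proved in sec. 6 that the best reduction factor $q^*$ which can be guaranteed in one experiment satisfies

$$\frac{\kappa-1}{\kappa+1}\le q^*\le\sqrt{1-\frac1{\kappa^2}},$$

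and that both bounds are attained. In particular, $q^*<1$ exactly when $\kappa<\infty$.

The main result is in sec. 7. One might expect memory and extrapolation to lower the resulting cost $\kappa^2\ln(1/\varepsilon)$ to $\kappa\ln(1/\varepsilon)$, as they do for strongly monotone equations [11]. In the worst case they do not. Sec. 8 contains two examples. The second shows that convex uncertainty in the subsystem equations, as opposed to the measured response, can cost exponentially many experiments.

The closest earlier work is that of Blanchini, Fenu, Giordano and Pellegrino [1], [2]. They tune a differentiable finite-dimensional plant whose Jacobian stays in one known polytope of nonsingular matrices, using a saddle point to obtain a direction that is good for all of them. A related separation argument underlies Clarke's inverse function theorem [4]. Our step develops this idea, and in their setting a bound of order $\kappa^2$ follows from it easily. Here the game is played over whole nonlinear maps, so that neither derivatives nor a common set of matrices is needed. The converse in theorem 2 and the lower bound in theorem 3 appear to be new.

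For linear equations with ordinary condition number $\kappa$, it is known that order $\kappa\ln(1/\varepsilon)$ products are necessary and sufficient if the transposed matrix is available [5], [13]. Without the transpose and without prior information, the number is of the order of the dimension [5]. A plant offers no transpose. Theorems 1 and 3 determine the deterministic cost in the intermediate case, where the matrix lies in a known, uniformly well-conditioned convex set.

Throughout, we count experiments and not arithmetic operations.

## 2. Formal description of the system

We use the setting of [12]. Controls $c$, inputs $u$ and outputs $y$ of $N$ subsystems belong to real Hilbert spaces, and $u\in U=U^1\times\dots\times U^N$. The real system is

$$y=f_*(c,u),\qquad u=My,$$

and has a unique steady state $u_*(c)$. A model $f$ of $f_*$ is available. For prices $p$ in a set $\Omega\subset U$ the lower level finds the solution $(\bar c(p),\bar u(p))$, assumed unique, of

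$$\min_{(c,u)\in CU}\,[\,Q(c,u)+\langle p,u-Mf(c,u)\rangle\,].$$

The coordinator has to solve

$$F_*(p):=u_*(\bar c(p))-\bar u(p)=0. \tag{1}$$

At a solution the real state belongs to the feasible set $CU$, although in general it is not optimal.

An *experiment* is one evaluation of the *imbalance* $F_*$. An *algorithm* starts from given prices $p^0$ and chooses each $p^k$ as an arbitrary function of the earlier measurements and, if it is randomized, of a random seed. The algorithm of [12] is

$$p^{k+1}=p^k-\epsilon E_0F_*(p^k), \tag{2}$$

with a constant step $\epsilon>0$ and a constant invertible operator $E_0$ computed from the model.

## 3. The condition number of a family of models

Our knowledge of the system is described by a family $\mathcal F$ of maps $\Omega\to U$. We know that $F_*$ is a member of $\mathcal F$ plus an arbitrary constant. Only the increments

$$\Delta F(p,p')=F(p')-F(p)$$

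are therefore relevant. Let $\kappa(\mathcal F)$ be the least $\kappa\ge1$ such that

$$\|\Delta F(p,p')\|\le\kappa\,\|\Delta G(p,p')\|\qquad\text{for all }F,G\in\operatorname{co}\mathcal F,\quad p,p'\in\Omega, \tag{3}$$

and let $\kappa(\mathcal F)=\infty$ if there is no such number.

This number does not depend on the parametrization of prices, and it equals 1 for an exact model. For a compact family of square matrices it is finite whenever the convex hull contains no singular matrix. It is also finite whenever (2) is a contraction on $\Omega$, uniformly over $\mathcal F$, because this property survives averaging. The contraction established in [12] is of that kind.

Suppose that $\Omega$ and $\mathcal F$ are given. We say that $\mathcal F$ *admits the factor* $q$ if for all $p\in\Omega$, $r\in U$ there is $p'\in\Omega$ with

$$\|r+\Delta F(p,p')\|\le q\|r\|\qquad\text{for all }F\in\mathcal F. \tag{4}$$

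Since the offset is unknown, any imbalance $r$ can be observed at any $p$. Thus (4) says exactly that some algorithm reduces the imbalance by the factor $q$ in every experiment, from every start. Let $q^*(\mathcal F)\le1$ be the infimum of the admitted factors.

## 4. An algorithm of coordination

Let $\kappa(\mathcal F)\le\kappa<\infty$. Denote by $\mathcal G$ the closure, under pointwise convergence, of the convex hull of the maps $F-F(p^0)$, $F\in\mathcal F$. Inequality (3) remains true in $\mathcal G$. The procedure is as follows.

1) At the prices $p=p^k$ measure $r=r^k=F_*(p^k)$.

2) Without using the plant, find $G\in\mathcal G$ and $p'\in\Omega$ such that

$$\Delta G(p,p')=-\kappa^{-2}r, \tag{5}$$

$$\langle r,\Delta F(p,p')\rangle\le\langle r,\Delta G(p,p')\rangle\qquad\text{for all }F\in\mathcal F. \tag{6}$$

3) Set $p^{k+1}=p'$.

Equation (5) is a damped Newton step for the nonlinear model $G$. Condition (6) says that $G$ is the least favourable model for its own step.

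## 5. Relevant assumptions

A1) The members of $\mathcal F$ are continuous. One of them, $F_0$, is a homeomorphism of $\Omega$ onto the open ball of radius $R\in(0,\infty]$ centred at zero, and $F_0(p^0)=0$.

Usually $F_0$ is the imbalance of the nominal model and $p^0$ is its solution.

A2) One of the following conditions holds:

(i) for each $p\in\Omega$ the set $\{\Delta F(p^0,p):F\in\mathcal F\}$ is relatively compact;

(ii) $\mathcal F$ consists of all maps $F_0+E$ with $\|\Delta E^i(p,p')\|\le d_i(p,p')$, $i=1,\dots,N$, where the $d_i$ are given continuous pseudometrics.

Condition (i) holds for finite families. It also holds whenever $\dim U<\infty$ and $\kappa(\mathcal F)<\infty$. In case (ii), every vector with blocks of norm at most $d_i(p,p')$ is an increment of an admissible $E$: take constant vector multiples of $d_i(p,\cdot)$. Hence in this case

$$\kappa(\mathcal F)^2=\sup_{p\ne p'}\frac{\sum_i(\|\Delta F_0^i\|+d_i)^2}{\sum_i(\|\Delta F_0^i\|-d_i)_+^2}.$$

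So the model increment has to dominate the error only in some blocks, and these may change with $p,p'$.

LEMMA 1. Let A1 hold and let $\kappa(\mathcal F)\le\kappa<\infty$. If $G\in\mathcal G$ and $\|F_0(p)\|+\kappa\|v\|<R$, then the equation $\Delta G(p,p')=v$ has exactly one solution $p'\in\Omega$.

Proof. Identify $\Omega$ with the ball, so that $F_0=I$. By (3), each member of $\mathcal G$ is injective, and both it and its inverse are $\kappa$-Lipschitz.

Put $G_t=(1-t)I+tG$ and suppose that $G_s$ is an open map. On the open set $G_s(\Omega)$ the map $G_t\circ G_s^{-1}-I$ has Lipschitz constant at most $|t-s|\kappa(\kappa+1)$. If this is less than 1, then $G_t$ is open by the contraction principle. Finitely many steps from $s=0$ show that $G$ is open.

The set of $t\in[0,1]$ with $G(p)+tv\in G(\Omega)$ is therefore open, and it contains 0. It is also closed, because the preimages depend on $t$ in a Lipschitz way and have norm at most $\|p\|+\kappa\|v\|<R$. Hence it contains 1. ∎

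LEMMA 2. Let A1 and A2 hold and let $\kappa(\mathcal F)\le\kappa<\infty$. If $\|F_0(p)\|+\|r\|/\kappa<R$, then (5), (6) have a solution.

Proof. By lemma 1, equation (5) has a unique solution $p_G$ for every $G\in\mathcal G$.

In case (ii) take, up to a constant,

$$G^i=F_0^i+d_i(p,\cdot)\,r^i/\|r^i\|,$$

with $G^i=F_0^i$ when $r^i=0$. This map is admissible and satisfies (6) for every $p'$.

In case (i) the convex set $\mathcal G$ is compact in $U^\Omega$ by the theorems of Mazur and Tychonoff. The map $G\mapsto p_G$ is continuous, since

$$\|\Delta F_0(p_G,p_H)\|\le\kappa\|\Delta H(p_G,p_H)\|=\kappa\|\Delta G(p,p_G)-\Delta H(p,p_G)\|\to0\quad\text{as }H\to G.$$

Consequently

$$\varphi(G,F)=\langle r,\Delta F(p,p_G)+\kappa^{-2}r\rangle$$

is continuous in $G$, affine in $F$, and zero for $F=G$. Ky Fan's inequality [7] states that if a real function $\varphi$ on the square of a nonempty compact convex subset of a Hausdorff topological vector space is lower semicontinuous in the first variable, concave in the second and nonpositive on the diagonal, then $\varphi(G,\cdot)\le0$ for some $G$. This is (6). ∎

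## 6. Convergence analysis

THEOREM 1. Let A1 and A2 hold, and let

(i) $\kappa(\mathcal F)\le\kappa<\infty$,

(ii) $3\kappa\|F_*(p^0)\|<R$.

Put $q=\sqrt{1-\kappa^{-2}}$. Then

1° Equation (1) has exactly one solution $\tilde p$ in $\Omega$.

2° The algorithm of sec. 4 is well defined, $p^k\to\tilde p$, and

$$\|r^{k+1}\|\le q\|r^k\|,\qquad\|F_0(p^k)-F_0(\tilde p)\|\le\kappa q^k\|r^0\|.$$

3° $\|r^k\|\le\varepsilon\|r^0\|$ for all $k\ge2\kappa^2\ln(1/\varepsilon)$.

Proof. Point 1° is lemma 1 with $p=p^0$, $v=-r^0$.

Let (5), (6) hold and let $F\in\mathcal F$. By (3) and (5), $\|\Delta F(p,p')\|\le\|r\|/\kappa$. Together with (6) this gives

$$\|r+\Delta F(p,p')\|^2\le\|r\|^2-2\kappa^{-2}\|r\|^2+\kappa^{-2}\|r\|^2=q^2\|r\|^2. \tag{7}$$

Suppose that $p^k$ is defined and $\|r^k\|\le\|r^0\|$. By (3),

$$\|F_0(p^k)\|\le\kappa\|r^k-r^0\|\le2\kappa\|r^0\|.$$

By (ii), lemma 2 therefore provides $p^{k+1}$, and (7) gives $\|r^{k+1}\|\le q\|r^k\|$.

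The second estimate in 2° is (3) for the pair $p^k,\tilde p$. It implies convergence by A1. Finally, $q\le\exp(-1/(2\kappa^2))$. ∎

THEOREM 2. Let A1 hold with $R=\infty$, and let either A2 hold or $\dim U<\infty$. Write $\kappa=\kappa(\mathcal F)$. Then

1° $q^*(\mathcal F)<1$ if and only if $\kappa<\infty$.

2° If $\kappa<\infty$, then

$$\frac{\kappa-1}{\kappa+1}\le q^*(\mathcal F)\le\sqrt{1-\kappa^{-2}}.$$

3° For each finite $\kappa\ge1$, each of these bounds is attained by some family.

Proof. The upper bound follows from lemma 2 and (7). For the rest of 1° and 2°, let $\mathcal F$ admit a factor $q<1$ and put $\Lambda=(1+q)/(1-q)$. We shall show that $\kappa\le\Lambda$.

Since the norm is convex, the point $p'$ in (4) serves all of $\operatorname{co}\mathcal F$. Fix $G\in\operatorname{co}\mathcal F$, $p\in\Omega$ and $v\in U$. Starting from $p_0=p$, apply (4) repeatedly with $r_k=\Delta G(p,p_k)-v$. Then $\|r_k\|\le q^k\|v\|$, and for every $F\in\operatorname{co}\mathcal F$

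$$\|\Delta F(p_k,p_{k+1})\|\le(1+q)q^k\|v\|.$$

The choice $F=F_0$ shows that $p_k$ converges to some $\hat p$. By continuity,

$$\Delta G(p,\hat p)=v,\qquad\|\Delta F(p,\hat p)\|\le\Lambda\|v\|.$$

If $G$ is injective, the choice $v=\Delta G(p,p')$ forces $\hat p=p'$. Thus, at every pair of prices,

$$\|\Delta F\|\le\Lambda\|\Delta G\|\qquad\text{for all }F\in\operatorname{co}\mathcal F\text{ and all injective }G\in\operatorname{co}\mathcal F. \tag{8}$$

Now let $G\in\operatorname{co}\mathcal F$ be arbitrary and put $G_t=(1-t)F_0+tG$. If $G_s$ is injective, then by (8)

$$\|\Delta G_t\|\ge\|\Delta G_s\|-|t-s|\,(\|\Delta G\|+\|\Delta F_0\|)\ge(1-2\Lambda|t-s|)\,\|\Delta G_s\|.$$

Injectivity therefore passes from $F_0$ to $G$ in finitely many steps. So (8) holds for all $G$, which means $\kappa\le\Lambda$.

For 3°, consider first the maps $p\mapsto tp$, $1\le t\le\kappa$, on the real line. The step $-2r/(\kappa+1)$ attains the lower bound.

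Next consider the maps $p\mapsto(1+it)p$, $|t|\le\tau=\sqrt{\kappa^2-1}$, on $\mathbb C=\mathbb R^2$. For any step $z$, the mean of the two numbers $|r+(1\pm i\tau)z|^2$ is

$$|r+z|^2+\tau^2|z|^2\ge(1-\kappa^{-2})|r|^2.$$

So this family attains the upper bound. ∎

## 7. Optimality of the number of experiments

Theorem 2 concerns a single step. The planar family just used is strongly monotone, so it can be coordinated faster over many steps. We now construct families for which this is impossible.

THEOREM 3. There is an absolute constant $C$ with the following property. For all $\kappa\ge C$ and $0<\varepsilon\le1/C$ there is an integer $n\ge C^{-1}\kappa^2\ln(1/\varepsilon)$ such that:

1° On a space of dimension at most $(\kappa\ln(1/\varepsilon))^C$ there is a convex family $\mathcal F$ of affine maps such that every deterministic algorithm satisfies, for some $F_*\in\mathcal F$,

$$\|F_*(p^k)\|>\varepsilon\|F_*(p^0)\|,\qquad k=0,1,\dots,n. \tag{9}$$

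2° On a space of finite dimension there is a convex family $\mathcal F$ of Lipschitz maps such that every randomized algorithm satisfies (9), for some $F_*\in\mathcal F$, with probability at least $0.99$.

Both families satisfy A1 with $R=\infty$ and have $\kappa(\mathcal F)\le\kappa$. Both arise from the IBMF for an unconstrained system with a linear model and a strictly convex quadratic performance index.

The plant will be a hidden chain of amplifiers, revealed at the rate of one link per experiment. Hiding a chain is a standard device [10], [3]. The difficulty here is that all *averages* of the possible plants must be well conditioned. Averaging can turn amplifiers into a run of $T$ unit gains, whose condition number is of order $T$. We prevent this by letting the gains decrease slowly along the chain, and by arranging the possible chains in a tree. The condition number then drops to order $\sqrt T$.

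**The chains.** Fix positive integers $T,L$ and put

$$n=L(T+1)-1,\qquad\gamma=\frac1{10\sqrt T},\qquad m=\frac{\gamma}{110},\qquad\eta=\frac1{12T},\qquad K=1210.$$

Let $U=U_0\oplus\dots\oplus U_n$, where each *level* $U_t$ is a copy of $\mathbb R^d$. Call $t$ a *head* if $T+1$ divides $t$, and let $h(t)$ be the largest head not exceeding $t$. Let $J_\circ$ be multiplication by $\gamma$ on head levels and by 1 on the other levels. For $t\ge1$ set

$$(g_t,a_t)=\begin{cases}(0,\ m)&\text{if }t\text{ is a head},\\ (\gamma,\ 1.2\,e^{-\eta(t-h(t))})&\text{otherwise.}\end{cases}$$

In the second case $1.1\le a_t\le1.2$.

A *chain* is a sequence $\mathbf e=(e_0,\dots,e_k)$, $k\le n$, of unit vectors $e_t\in U_t$. It defines the operator

$$J(\mathbf e)=J_\circ+\sum_{t=1}^kZ_t,\qquad Z_tx=g_t\langle e_t,x\rangle e_{h(t)}-a_t\langle e_{t-1},x\rangle e_t. \tag{10}$$

The $g$-terms together have norm at most $\gamma\sqrt T$, and the $a$-terms form a weighted shift. Hence $\|J(\mathbf e)\|\le2.3$. Moving each $e_t$ by at most $\nu$ changes $J(\mathbf e)$ by at most $3n\nu$ in norm.

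The first lemma says that a small imbalance requires the last link.

LEMMA 3. For every chain $(e_0,\dots,e_n)$ and every $x\in U$,

$$\|J(\mathbf e)x-e_0\|+|\langle e_n,x\rangle|\ge K^{-L}.$$

Proof. Put $r=J(\mathbf e)x-e_0$, $x_t=\langle e_t,x\rangle$ and $r_t=\langle e_t,r\rangle$. Let $h$ be the $j$-th head. For $h<t\le h+T$ we have $1.1|x_{t-1}|\le|x_t|+|r_t|$. Summation gives

$$\sum_{t=h}^{h+T}|x_t|\le11|x_{h+T}|+10\sqrt T\|r\|.$$

Put $\xi_0=1$ and $\xi_j=m\,x_{h+T}$. Then $r_h=\gamma\sum_{t=h}^{h+T}x_t-\xi_{j-1}$, so that

$$|\xi_{j-1}|\le2\|r\|+K|\xi_j|.$$

Iterating over $j=1,\dots,L$ yields $1\le K^L(\|r\|+|x_n|)$. ∎

The next lemma is a discrete relative of the Poincaré inequality for strongly log-concave densities. It is the source of the square root.

LEMMA 4. Let $k\le T$, let $\alpha_1,\dots,\alpha_k>0$ satisfy $\alpha_{t+1}\le e^{-\eta}\alpha_t$, and let $b_0,\dots,b_k\in[1/2,5/2]$. For $x\in\mathbb R^{k+1}$ put $r_t=x_t-\alpha_tx_{t-1}$, $t=1,\dots,k$. Then

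$$\|x\|\le2\Big|\sum_tb_tx_t\Big|+51\sqrt T\,\|r\|.$$

Proof. Let $j$ be the number of indices with $\alpha_t>1$. Define $v$ by $v_j=1$ and $v_t=\alpha_tv_{t-1}$. Then $0<v_t\le1$. So $W=\sum v_t$ satisfies $W\ge1$ and $\|v\|^2\le W$. Put $z=x-x_jv$.

Consider one side of $j$, and index it by the distance $i=0,\dots,l$ from $j$. There

$$z_0=0,\qquad z_i=\beta_iz_{i-1}+\xi_i.$$

On the right side, $\beta_i=\alpha_{j+i}$ and $\xi_i=r_{j+i}$. On the left side, $\beta_i=1/\alpha_{j-i+1}$ and $\xi_i=-\beta_ir_{j-i+1}$. In both cases $\beta_1\le1$ and $\beta_{i+1}\le e^{-\eta}\beta_i$.

Set $\beta_i=0$ for $i>l$, and let

$$P_i(s)=\beta_{i+1}\cdots\beta_{i+s},\qquad P_i(0)=1,\qquad\mu_i=\sum_{s\ge0}P_i(s).$$

Then $z_s=\sum_{i=1}^sP_i(s-i)\xi_i$, and $P_i(s)\le e^{-\eta s^2/2}$ for $i\ge1$. Since $\sum_{s\ge0}e^{-\eta s^2/2}\le1+\sqrt{6\pi T}$, Young's convolution inequality gives, for the two sides together,

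$$\|z\|\le6\sqrt T\|r\|. \tag{11}$$

Next, $P_{i-1}(s)\ge e^{\eta s}P_i(s)$, and therefore $\mu_{i-1}-\mu_i\ge\eta\sum_ssP_i(s)$. As $0\le P_i\le1$,

$$\mu_i^2\le\sum_s(2s+1)P_i(s)\le1+3(\mu_{i-1}-\mu_i)/\eta.$$

Summing and using $\mu_0\le W$, we obtain $\sum_{i=1}^l\mu_i^2\le37\,TW$. On each side $\sum|z_i|\le\sum\mu_i|\xi_i|$. By the Cauchy–Schwarz inequality, for the two sides together,

$$\sum_t|z_t|\le9\sqrt{TW}\,\|r\|.$$

It follows that

$$\tfrac12W|x_j|\le\Big|\sum b_tx_t\Big|+\tfrac{45}2\sqrt{TW}\,\|r\|.$$

Hence $\|x_jv\|\le\sqrt W|x_j|\le2|\sum b_tx_t|+45\sqrt T\|r\|$. Adding (11) completes the proof. ∎

**The tree.** Take a finite tree with root $o$ and depth at most $n$. Attach to each node $\sigma$ of depth $|\sigma|$ a unit vector $e_\sigma\in U_{|\sigma|}$. Let $J_\tau$ be the operator (10) of the chain from $o$ to $\tau$; in particular $J_o=J_\circ$. Put $\nu=m/(20n)$.

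LEMMA 5. Let $J$ be a convex combination of the operators $J_\tau$.

1° If the vectors $e_\sigma$ are orthonormal, then $\|Jx\|\ge m\|x\|$.

2° If $|\langle e_\sigma,e_\tau\rangle|\le\nu^3$ for $\sigma\ne\tau$, then $\|Jx\|\ge\frac34m\|x\|$.

Proof. Let $\pi_\sigma$ be the total weight of $\sigma$ and its descendants in the combination. The numbers $\pi_\sigma$ sum to at most 1 on each level, and their sum over the children of $\sigma$ is at most $\pi_\sigma$. Write $\sigma^-$ for the parent of $\sigma$ and $h(\sigma)$ for its ancestor on level $h(|\sigma|)$. Then

$$Jx=J_\circ x+\sum_{\sigma\ne o}\pi_\sigma\big(g_{|\sigma|}\langle e_\sigma,x\rangle e_{h(\sigma)}-a_{|\sigma|}\langle e_{\sigma^-},x\rangle e_\sigma\big). \tag{12}$$

1° The terms with $\sigma$ on head levels form an average of operators of norm at most $m$. Delete them and call the result $J'$. It suffices to prove $\|J'x\|\ge2m\|x\|$.

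The operator $J'$ is block diagonal. On the orthogonal complement of all the $e_\sigma$ it equals $J_\circ$, and the bound is clear. There is one further block for each node $\theta$ on a head level, spanned by the $e_\sigma$ with $h(\sigma)=\theta$. Fix such a block and redefine $\pi_\theta=1$. In coordinates, $r=J'x$ reads

$$r_\theta=\gamma\sum_\sigma\pi_\sigma x_\sigma,\qquad r_\sigma=x_\sigma-\alpha_\sigma x_{\sigma^-}\quad(\sigma\ne\theta),\qquad\alpha_\sigma=a_{|\sigma|}\pi_\sigma.$$

Call a node *heavy* if $\pi_\sigma>1/2$ and *light* otherwise. The heavy nodes form a single path starting at $\theta$. Along it $\pi$ does not increase, so the $\alpha_\sigma$ satisfy the hypothesis of lemma 4.

Define $(Sx)_\sigma=\alpha_\sigma x_{\sigma^-}$ at light nodes and $(Sx)_\sigma=0$ at heavy nodes. At a light node $\alpha_\sigma\le0.6$ and $\alpha_\sigma^2\le0.72\,\pi_\sigma$. Therefore

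$$\|S\|^2\le0.72,\qquad0\le S^{\mathsf T}\pi\le0.6\,\pi\quad\text{entrywise}.$$

The vector $z=(I-S)x$ equals $x$ at heavy nodes and $r$ at light nodes, and $\|x\|\le7\|z\|$. The vector $b=(I-S^{\mathsf T})^{-1}\pi$ satisfies $\pi\le b\le\frac52\pi$, and

$$r_\theta/\gamma=\langle\pi,x\rangle=\langle b,z\rangle.$$

At heavy nodes $b_\sigma\in[1/2,5/2]$. Over the light nodes $\sum b_\sigma^2\le\frac{25}{8}\sum\pi_\sigma\le4T$. Thus

$$\Big|\sum_{\text{heavy}}b_\sigma x_\sigma\Big|\le|r_\theta|/\gamma+2\sqrt T\|r\|\le12\sqrt T\|r\|.$$

By lemma 4 the heavy part of $x$ has norm at most $75\sqrt T\|r\|$. Hence

$$\|x\|\le7\cdot76\sqrt T\|r\|\le\|r\|/(2m).$$

2° Call $\sigma$ *small* if $\pi_\sigma\le\nu^2$. For the small nodes of one level, the matrix $(\sqrt{\pi_\sigma\pi_\tau}\langle e_\sigma,e_\tau\rangle)$ has norm at most $\nu^2+\nu^3$. So, by the Cauchy–Schwarz inequality,

$$\sum_{\text{small}}\pi_\sigma|\langle e_\sigma,x\rangle|\le\sqrt2\,\nu\|x\|$$

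on each level. Testing against unit vectors on both sides, we see that deleting all small nodes from (12) changes $J$ by at most $1.3\sqrt2\,n\nu\le2n\nu$.

What remains is a convex combination of the $J_\tau$ over the subtree of the other nodes: each weight moves to its last ancestor in that subtree. The subtree has at most $\nu^{-2}$ nodes per level, so on each level their Gram matrix is within $\nu$ of the identity. By polar decomposition, these vectors can be made orthonormal by moving each by at most $\nu$ within its level. This changes the operator by at most $3n\nu$. Now apply 1° and note that $5n\nu=m/4$. ∎

Proof of theorem 3. Let $T=\lfloor(\kappa/5500)^2\rfloor$, and let $L$ be the largest integer with $K^{-L}>2\varepsilon$. For $C$ large, $T,L\ge1$ and $n$ is of the order $\kappa^2\ln(1/\varepsilon)$. We use the complete $B$-ary tree of depth $n$, with vectors satisfying one of the hypotheses of lemma 5. Set

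$$\mathcal J=\{J+E:\ J\in\operatorname{co}\{J_\tau\},\ \|E\|\le m/4\}.$$

This set is compact and convex, and

$$\tfrac m2\|x\|\le\|Jx\|\le\tfrac52\|x\|\qquad(J\in\mathcal J). \tag{13}$$

In 1° let $\mathcal F$ consist of the affine maps with linear part in $\mathcal J$. In 2° let it consist of all maps with $\Delta F(p,p')\in\mathcal J(p'-p)$ for all $p,p'$. Both families are convex and satisfy A1 with $F_0=J_\circ$, $p^0=0$, $R=\infty$. By (13), $\kappa(\mathcal F)\le5/m=5500\sqrt T\le\kappa$.

To realize these families, take $u=y$, the model $y=c$, and

$$Q=\langle c,J_\circ^{-1}c\rangle+\langle u,J_\circ^{-1}u\rangle.$$

Then $\bar c(p)=-\bar u(p)=\frac12J_\circ p$, and the real system $y=F(2J_\circ^{-1}c)-c$ has imbalance $F$. Every plant used below has $F(0)=-e_o$, of norm 1.

*Proof of 1°.* Put $B=\lceil\nu^{-3}\rceil$ and $d=\lceil4n\nu^{-6}\ln B\rceil$. Two independent random unit vectors with entries $\pm d^{-1/2}$ violate the hypothesis of lemma 5, 2° with probability at most $2e^{-d\nu^6/2}$. A level contains fewer than $B^{2n}/2$ pairs, so suitable vectors exist. The dimension $(n+1)d$ is polynomial in $n$.

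We choose nodes $\omega_t$ and unit vectors $\tilde e_t\in U_t$ while the algorithm runs, starting with $\omega_0=o$ and $\tilde e_0=e_o$. Suppose that $p^t$ has been named, $1\le t\le n$. Let $\Pi$ be the orthogonal projection onto the span of the $U_t$-components of $p^1,\dots,p^t$. The vectors of the children of $\omega_{t-1}$ have Gram matrix of norm at most 2. Hence some child $\omega_t$ satisfies

$$\|\Pi e_{\omega_t}\|^2\le2n/B\le\nu^2/4.$$

Let $\tilde e_t$ be the normalization of $(I-\Pi)e_{\omega_t}$. It is orthogonal to $p^1,\dots,p^t$ and lies within $\nu$ of $e_{\omega_t}$. Give the answer $J(\tilde e_0,\dots,\tilde e_t)p^t-e_o$.

At the end put $F_*(p)=J(\tilde e_0,\dots,\tilde e_n)p-e_o$. Its linear part is within $3n\nu<m/4$ of $J_{\omega_n}$, so $F_*\in\mathcal F$. It reproduces all the answers: $p^t$ is orthogonal to $\tilde e_s$ for $s\ge t$, and so $Z_sp^t=0$ for $s>t$. Every $p^t$ is orthogonal to $\tilde e_n$, and lemma 3 gives (9).

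*Proof of 2°.* Put $\delta=mK^{-L}/(8(n+1))$. Take $B\ge100\,n^2e^{2/\delta}$, $d=B^n$, and orthonormal vectors $e_\sigma$. For a node $\tau$ with chain $(e_0,\dots,e_k)$ and for $x\ne0$, define

$$s_t(x)=\max_{t-1\le i\le k}|\langle e_i,x\rangle|,\qquad\chi_t(x)=\max\Big\{0,\ 1+\delta\ln\frac{s_t(x)}{\|x\|}\Big\},$$

$$F_\tau(x)=J_\circ x+\sum_{t=1}^k\chi_t(x)Z_tx-e_o.$$

Here $\ln0=-\infty$. Setting $F_\tau(0)=-e_o$ makes the map continuous.

We first check that $F_\tau\in\mathcal F$. Since $1\ge\chi_1\ge\dots\ge\chi_k\ge0$, the operator $J_\circ+\sum\chi_tZ_t$ is a convex combination of the operators $J_\sigma$. Along a segment not containing zero each $\chi_t$ is Lipschitz. Almost everywhere, $\dot\chi_t=0$ where $\chi_t=0$, and $|\dot\chi_t|\le2\delta\|\dot x\|/s_t$ elsewhere. Also $\|Z_tx\|\le1.3\,s_t$. Therefore

$$\Big\|\sum\dot\chi_tZ_tx\Big\|\le3n\delta\|\dot x\|\le\tfrac m4\|\dot x\|.$$

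Integration gives $\Delta F_\tau(x,x')\in\mathcal J(x'-x)$. Segments through zero follow by continuity.

Moreover, $(1-\chi_t)s_t\le\delta s_t\ln(\|x\|/s_t)\le\delta\|x\|/e$, whence

$$\|F_\tau(x)-(J_\tau x-e_o)\|\le n\delta\|x\|. \tag{14}$$

Choose a uniformly random branch $\omega_0,\dots,\omega_n$, independently of the seed. Consider the auxiliary run in which $p^t$ is answered by $F_{\omega_t}(p^t)$. In this run $p^t$ depends only on the seed and on $\omega_{t-1}$. Given these, each $e_{\omega_i}$ with $i\ge t$ is uniform on a set of at least $B$ orthonormal vectors. By Bessel's inequality and a union bound, with probability at least $1-n^2e^{2/\delta}/B\ge0.99$ we have

$$|\langle e_{\omega_i},p^t\rangle|\le e^{-1/\delta}\|p^t\|\qquad\text{for all }1\le t\le i\le n. \tag{15}$$

Under (15), the factors $\chi_s(p^t)$ of $F_{\omega_n}$ vanish for $s>t$, and for $s\le t$ they equal those of $F_{\omega_t}$. So the auxiliary run coincides with the true run on $F_*=F_{\omega_n}$.

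If $\|F_*(p^t)\|\le1$, then $\|p^t\|\le4/m$ by (13). Lemma 3, (14), (15) and $e^{-1/\delta}\le\delta$ then give

$$\|F_*(p^t)\|\ge K^{-L}-4(n+1)\delta/m=\tfrac12K^{-L}>\varepsilon.$$

Thus (9) holds with probability at least $0.99$ on average over the branch, and hence for some fixed branch. ∎

## 8. Two examples

In both examples there are no constraints, $Q=\frac12(\|c\|^2+\|u\|^2)$, and the model of the connected system is $u=c$. Thus $\bar c(p)=p$, $\bar u(p)=-p$ and $F_0(p)=2p$.

**Arbitrarily large errors.** Let three scalar subsystems have unmodelled cross effects:

$$u^i=c^i+\psi_i(c^{i+1})\qquad(\text{indices modulo }3).$$

We know only that the difference quotients of the $\psi_i$ lie in $[0,s]$. The increments of the imbalance are given by a compact convex set of matrices with determinants $8+s_1s_2s_3\ge8$, where $s_i\in[0,s]$. Theorem 1 therefore gives global convergence for every $s$.

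The gain used in the computations of [12] is here $E_0=\frac12I$. For $\psi_i(t)=st$, iteration (2) has the eigenvalues $1-\frac\epsilon2(2+se^{\pm2\pi\mathrm i/3})$. If $s>4$, it is unstable for every $\epsilon>0$.

**A recycle.** Let $u=y$ and let the real subsystem be

$$y=c+A_1c+A_2u+w,\qquad\|A_1\|,\|A_2\|\le\rho<1, \tag{16}$$

with unknown $A_1,A_2,w$. This is a convex set of subsystem equations. The imbalance has the linear part $(I-A_2)^{-1}(2I+A_1-A_2)$. This operator and its inverse have norm at most $4/(1-\rho)$.

Suppose that a buffer allowed us to hold the input at $\bar u(p)$. We could then measure $y-\bar u=(2I+A_1-A_2)p+w$, which has the same zero, and theorem 1 would apply with $\kappa=(1+\rho)/(1-\rho)$. With the loop closed the cost is quite different. The following proof uses the usual link between Krylov methods and potential theory [6].

THEOREM 4. Let $l\ge4$ be an integer and let $\rho=1-1/(10l^2)$. If $\dim U$ is finite and large enough, then for every deterministic algorithm starting at $p^0=0$ there is a system (16) with

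$$\|F_*(p^t)\|>\tfrac12\|F_*(0)\|\qquad\text{for all }t\le2^{l-4}.$$

Proof. Put $k=2^{l-4}$ and

$$\Gamma=\{\lambda\in\mathbb C:\ 1\le|\lambda|\le2,\ |\arg(-\lambda)|\ge1/l\}.$$

On $\Gamma$ we have

$$\frac{|\lambda-1|^2}{(1+|\lambda|)^2}\le1-\frac89\sin^2\frac1{2l}\le\rho^2.$$

So $\lambda=(1+a')/(1-a'')$, where $a'=(\lambda-1)/(1+|\lambda|)$ and $a''=a'\bar\lambda/|\lambda|$ have modulus at most $\rho$.

Let $P$ be a polynomial of degree at most $k$ with $|P|\le1$ on $\Gamma$. Since $\Gamma$ contains the disc $|\lambda-\frac32|\le\frac12$, we have $|P|\le7^k$ for $|\lambda|\le2$.

The boundary of $D=\{|\lambda|<2\}\setminus\Gamma$ consists of points of $\Gamma$ and a short arc of $|\lambda|=2$. The harmonic function $1+\operatorname{Re}(-\lambda)^l$ is nonnegative on $\overline D$, exceeds $2^{l-1}$ on that arc, and equals 2 at $-1\in D$. By the maximum principle,

$$\ln|P(-1)|\le2^{2-l}k\ln7=\tfrac14\ln7.$$

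The theorems of Hahn–Banach and Carathéodory now give points $\lambda_1,\dots,\lambda_s\in\Gamma$ and probability weights $\mu_j$ such that, for all $P$ of degree at most $k$,

$$|P(-1)|\le7^{1/4}\sum_j\mu_j|P(\lambda_j)|.$$

On $\mathbb C^s$, regarded as a real space, let $H=\operatorname{diag}(1+\lambda_j)$ and $e_0=(\sqrt{\mu_j})$. If $x$ is in the span of $e_0,\dots,H^{k-1}e_0$, then $e_0-Hx=(P(\lambda_j)\sqrt{\mu_j})$ for such a polynomial with $P(-1)=1$. Hence

$$\|Hx-e_0\|\ge7^{-1/4}>\tfrac12. \tag{17}$$

In particular $e_0,\dots,H^ke_0$ are independent, since otherwise that span would be invariant and would contain $H^{-1}e_0$. Orthonormalize them to $e_0,\dots,e_k$ and complete these to an orthonormal basis.

Let $\dim U\ge2s+k$. We construct an isometry $V:\mathbb C^s\to U$ during the run. Fix $Ve_0$. When $p^t$ is named, choose $Ve_t$ orthogonal to $p^1,\dots,p^t$ and to the earlier images. After $p^k$, choose the remaining images orthogonal to all the prices.

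Take $A_1=V\operatorname{diag}(a_j')V^{\mathsf T}$, $A_2=V\operatorname{diag}(a_j'')V^{\mathsf T}$ and $w=-(I-A_2)Ve_0$. Then

$$F_*(p)=2p+V(H-2I)V^{\mathsf T}p-Ve_0.$$

Since $V^{\mathsf T}p^t$ lies in the span of $e_0,\dots,e_{t-1}$, the answer $F_*(p^t)$ depends only on $Ve_0,\dots,Ve_t$. So the construction is consistent. Finally, $\|F_*(0)\|=1$ and $V^{\mathsf T}F_*(p^t)=HV^{\mathsf T}p^t-e_0$, and (17) applies. ∎

## 9. Final conclusions

Under the assumptions of theorem 2, monotone linear convergence does not require a small model error. It requires exactly that the averages of the admissible responses be uniformly well conditioned. The worst-case cost is then of order $\kappa^2\ln(1/\varepsilon)$ experiments, with a constant independent of the dimension and of the number of subsystems. An algorithm without memory attains this order. Theorem 4 shows that the averages must be taken over the measured responses and not over the subsystem equations.

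The criterion concerns reduction in every experiment. Particular families with $\kappa=\infty$ can still be coordinated, for example by identifying the plant first. We have not settled whether randomization helps on affine families, or whether the exponent 2 is optimal for the blockwise families A2(ii).

## References

1. Blanchini F., Fenu G., Giordano G., Pellegrino F. A.: Model-free plant tuning. *IEEE Trans. Autom. Control* **62** (2017) 2623–2634.
2. Blanchini F., Fenu G., Giordano G., Pellegrino F. A.: Discrete-time trials for tuning without a model. *IFAC-PapersOnLine* **50**, 1 (2017) 1539–1544.
3. Carmon Y., Duchi J. C., Hinder O., Sidford A.: Lower bounds for finding stationary points I. *Math. Program.* **184** (2020) 71–120.
4. Clarke F. H.: On the inverse function theorem. *Pacific J. Math.* **64** (1976) 97–102.
5. Dereziński M., Epperly E. N., Meyer R. A.: The matrix-vector complexity of $Ax=b$. arXiv:2602.04842 (2026).
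6. Driscoll T. A., Toh K.-C., Trefethen L. N.: From potential theory to matrix iterations in six steps. *SIAM Review* **40** (1998) 547–578.
7. Fan K.: A minimax inequality and applications. In: Inequalities III. New York 1972, 103–113.
8. Findeisen W., Bailey F. N., Brdyś M., Malinowski K., Tatjewski P., Woźniak A.: Control and coordination in hierarchical systems. Chichester 1980.
9. Malinowski K., Ruszczyński A.: Application of interaction balance method to real process coordination. *Control and Cybernetics* **4**, 2 (1975).
10. Nemirovsky A. S., Yudin D. B.: Problem complexity and method efficiency in optimization. New York 1983.
11. Nesterov Yu., Scrimali L.: Solving strongly monotone variational and quasi-variational inequalities. *Discrete Contin. Dyn. Syst.* **31** (2011) 1383–1396.
12. Ruszczyński A.: Convergence conditions for the interaction balance algorithm based on an approximate mathematical model. *Control and Cybernetics* **5**, 4 (1976).
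13. Shamir O.: A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874 (2026).
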